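# A short proof of mean-square convergence for a componentwise ARH(1) estimator

Claude

*Autonomous unpublished manuscript*

## Summary

This paper gives a short proof of the theorem of Álvarez-Liébana, Bosq and Ruiz-Medina on the componentwise estimator of a diagonal ARH(1) autocorrelation operator. Each estimated coefficient is the slope of a random line in the plane, and the theorem follows from the formula for the distance from a point to a line. With sample size $n$ and truncation order $k_n$, the mean-square Hilbert–Schmidt error is the squared truncation bias plus $\mathcal O(k_n/n)$. This improves the original bound and involves no eigenvalue of the autocovariance operator. Consistency of the estimator and of the plug-in predictor follows whenever $k_n\to\infty$ and $k_n/n\to0$. The rates printed in the original statements omit the bias and are false in general. They are proved here in exactly the cases where they hold.

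## 1. Introduction

The estimation theory of autoregressive Hilbertian processes of order one (ARH(1) processes) is developed in Bosq [2000]. Mean-square rates for projection estimators were obtained by Guillas [2001], and strong consistency in the trace norm by Ruiz-Medina and Álvarez-Liébana [2019]. Mas and Roche [2026] derived minimax prediction bounds for a ridge estimator. These works treat non-diagonal operators, for which the empirical autocovariance operator must be regularized and inverted.

Álvarez-Liébana, Bosq and Ruiz-Medina [2017], cited below as ABR with the numbering of the arXiv version, studied an autocorrelation operator that is diagonal in the known eigenvectors of the autocovariance operator. Their main result, Proposition 1, is the mean-square convergence of a componentwise estimator in the Hilbert–Schmidt norm. Their Corollary 1 and Proposition 2 deduce consistency of the estimator and of the predictor. We know of no other proof of this result.

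Diagonal models also arise on the sphere; see Caponera and Marinucci [2021] and Durastanti and Vidotto [2026]. The latter normalize each component by its variance, as we do, and bound inverse moments of the denominator under Gaussian assumptions.

In this paper, the theorem of ABR is reduced to one inequality in the plane. Two ingredients are inherited. The deterministic bound on the estimated coefficients is Remark 6 of ABR. The planar inequality is a scale-free geometric form of the usual decomposition of a ratio, which ABR also use; for the general method, see Doukhan and Lang [2009], who attribute it to Collomb. In this form, its right-hand side has as expectation exactly the quantity that the hypothesis bounds. The chain of eigenvalue-weighted estimates in the original proof is then unnecessary.

Section 2 fixes the model, and Section 3 contains the proof. Section 4 treats the Gaussian case and gives a counterexample to the printed rates. Final comments are in Section 5. The Supplementary Material gives a second short argument, under a weaker hypothesis that requires no fourth moments.

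## 2. Preliminaries

Let $H$ be a real separable Hilbert space. Let $\{\varepsilon_n,\ n\in\mathbb Z\}$ be independent, identically distributed, centred $H$-valued variables with $\mathrm E\|\varepsilon_0\|_H^2<\infty$. For a bounded operator $\rho$ with $\|\rho\|_{\mathcal L(H)}<1$, the standard ARH(1) process $X_n=\sum_{h\ge0}\rho^h(\varepsilon_{n-h})$ is the stationary solution of

$$X_n=\rho(X_{n-1})+\varepsilon_n,\qquad n\in\mathbb Z.$$

We write $\mathcal S(H)$ for the space of Hilbert–Schmidt operators. The assumptions are labelled as in ABR.

**Assumption A1.** For a known orthonormal system $\{\phi_j,\ j\ge1\}$,

$$\mathrm E\{X_0\otimes X_0\}=\sum_{j\ge1}C_j\,\phi_j\otimes\phi_j,\qquad C_1\ge C_2\ge\dots>0,\qquad \sigma_X^2=\sum_{j\ge1}C_j<\infty.$$

**Assumption A2.** In the same system, $\rho=\sum_{j\ge1}\rho_j\,\phi_j\otimes\phi_j$, with $\sum_{j\ge1}\rho_j^2<\infty$.

Put $X_{i,j}=\langle X_i,\phi_j\rangle_H$, $\eta_j(i)=X_{i,j}/\sqrt{C_j}$ and $e_j(i)=\langle\varepsilon_i,\phi_j\rangle_H/\sqrt{C_j}$. Then

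$$\eta_j(i+1)=\rho_j\eta_j(i)+e_j(i+1),\tag{1}$$

where $e_j(i+1)$ is centred and independent of $\{X_l,\ l\le i\}$. Hence

$$\mathrm E\{\eta_j(i)^2\}=1,\qquad \mathrm E\{\eta_j(i)\eta_j(i+1)\}=\rho_j.\tag{2}$$

## 3. Estimation and prediction results

Given $X_0,\dots,X_{n-1}$, with $n\ge2$, and positive integers $k_n\to\infty$, the estimator is

$$\widehat\rho_{k_n}=\sum_{j=1}^{k_n}\widehat\rho_{n,j}\,\phi_j\otimes\phi_j,\qquad \widehat\rho_{n,j}=a_n\,\frac{\sum_{i=0}^{n-2}X_{i,j}X_{i+1,j}}{\sum_{i=0}^{n-1}X_{i,j}^2},\qquad a_n=\frac n{n-1},$$

with the convention $0/0=0$. The factor $C_j$ cancels in this ratio, so $\widehat\rho_{n,j}=d_{n,j}/c_{n,j}$, where

$$c_{n,j}=\frac1n\sum_{i=0}^{n-1}\eta_j(i)^2,\qquad d_{n,j}=\frac1{n-1}\sum_{i=0}^{n-2}\eta_j(i)\eta_j(i+1).$$

**Assumption A3.** $\sqrt n\,C_{k_n}\to\infty$.

**Assumption A4.** There are $S<\infty$ and $n_0\ge2$ such that

$$\operatorname{Var}\{c_{n,j}\}+\operatorname{Var}\{d_{n,j}\}\le\frac Sn,\qquad j\ge1,\quad n\ge n_0.$$

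*Remark 1.* ABR bound these variances by $\widetilde K_{j,1}/n$ and $\widetilde K_{j,2}/n$ for large $n$, and assume $S=\sup_j(\widetilde K_{j,1}+\widetilde K_{j,2})<\infty$. Their proof applies the bounds to all $j\le k_n$ at once, so we have stated A4 with a common threshold $n_0$. Thresholds depending on $j$ are covered in Remark 4.

We denote the squared truncation bias and the bound on the estimation error by

$$b_n=\sum_{j>k_n}\rho_j^2,\qquad v_n=(1+a_n^2)\,\frac{Sk_n}{n}\le\frac{5Sk_n}{n}.$$

### 3.1. Convergence in $\mathcal L^2_{\mathcal S(H)}(\Omega,\mathcal A,\mathcal P)$

**Proposition 1.** *Under Assumptions A1, A2 and A4, for $n\ge n_0$,*

$$b_n\le\mathrm E\|\widehat\rho_{k_n}-\rho\|_{\mathcal S(H)}^2\le b_n+v_n.\tag{3}$$

*The error therefore tends to zero if $k_n/n\to0$. This is the case under Assumption A3, since $k_n/n=\mathcal O\big(1/(nC_{k_n}^2)\big)$.*

**Proof.** Fix $j$. The inequality $|xy|\le(x^2+y^2)/2$ gives $|d_{n,j}|\le a_nc_{n,j}$. Thus $|\widehat\rho_{n,j}|\le a_n$, and the point $Z=(c_{n,j},d_{n,j})$ lies on the line $y=\widehat\rho_{n,j}\,x$, even when $c_{n,j}=0$.

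By (2), $\mathrm EZ=(1,\rho_j)$. The distance from $\mathrm EZ$ to the line is at most its distance to $Z$, that is,

$$\frac{|\widehat\rho_{n,j}-\rho_j|}{\sqrt{1+\widehat\rho_{n,j}^{\,2}}}\le|Z-\mathrm EZ|.$$

Assumption A4 says precisely that $\mathrm E|Z-\mathrm EZ|^2\le S/n$. Hence

$$\mathrm E\{(\widehat\rho_{n,j}-\rho_j)^2\}\le(1+a_n^2)\,\frac Sn.\tag{4}$$

Since $\|\widehat\rho_{k_n}-\rho\|_{\mathcal S(H)}^2=\sum_{j\le k_n}(\widehat\rho_{n,j}-\rho_j)^2+b_n$, this proves (3).

Finally, $b_n\to0$ by A2, and $k_nC_{k_n}\le\sigma_X^2$ gives $k_n/n\le k_n^2/n\le\sigma_X^4/(nC_{k_n}^2)$. ∎

Markov's inequality now gives consistency.

**Corollary 1.** *Under Assumptions A1, A2 and A4, if $k_n/n\to0$, and in particular under A3, then $\|\widehat\rho_{k_n}-\rho\|_{\mathcal S(H)}\to0$ in probability.*

### 3.2. Consistency of the ARH(1) plug-in predictor

The predictor $\widehat\rho_{k_n}(X_{n-1})$ estimates $\mathrm E\{X_n\mid X_{n-1}\}=\rho(X_{n-1})$. Let $\Pi_n$ be the orthogonal projector onto the span of $\phi_1,\dots,\phi_{k_n}$, and put $t_n=\mathrm E\|\rho(I-\Pi_n)X_0\|_H$.

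**Proposition 2.** *Under Assumptions A1, A2 and A4, for $n\ge n_0$,*

$$t_n\le\mathrm E\|(\widehat\rho_{k_n}-\rho)(X_{n-1})\|_H\le\min\left\{\sigma_X\sqrt{b_n+v_n},\ \ t_n+\sigma_X\sqrt{v_n}\right\}.\tag{5}$$

*If $k_n/n\to0$, and in particular under A3, then $\|(\widehat\rho_{k_n}-\rho)(X_{n-1})\|_H\to0$ in mean and in probability.*

**Proof.** As in ABR, the Cauchy–Schwarz inequality gives

$$\mathrm E\|AX_{n-1}\|_H\le\sigma_X\big(\mathrm E\|A\|^2_{\mathcal S(H)}\big)^{1/2}$$

for any random Hilbert–Schmidt operator $A$. Taking $A=\widehat\rho_{k_n}-\rho$ proves the first upper bound and the convergence.

Now take $A=\widehat\rho_{k_n}-\rho\Pi_n$, for which $\mathrm E\|A\|_{\mathcal S(H)}^2\le v_n$ by (4). The prediction error is the difference of the orthogonal vectors $AX_{n-1}$ and $\rho(I-\Pi_n)X_{n-1}$. Its norm lies between the norm of the second vector and the sum of the two norms. Taking expectations gives the other two bounds. ∎

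*Remark 2.* The bounds reached in the proofs of ABR are

$$g(n)=\frac{2Sa_n^2}{nC_{k_n}^2}\sum_{j=1}^{k_n}C_j^2+b_n$$

for the estimator, and $\sigma_X\sqrt{g(n)}$ for the predictor. Both follow from (3) and (5), constants included, because $1+a_n^2\le2a_n^2$ and $k_nC_{k_n}^2\le\sum_{j\le k_n}C_j^2$.

*Remark 3.* ABR further state that the two errors are $\mathcal O\big(1/(nC_{k_n}^2)\big)$ and $\mathcal O\big(1/(\sqrt n\,C_{k_n})\big)$, respectively. We have shown that $v_n=\mathcal O\big(1/(nC_{k_n}^2)\big)$. By the two-sided bounds (3) and (5), these assertions hold if and only if, respectively,

$$b_n=\mathcal O\left(\frac1{nC_{k_n}^2}\right),\qquad t_n=\mathcal O\left(\frac1{\sqrt n\,C_{k_n}}\right).$$

Neither condition follows from A1–A4, as the example below shows.

## 4. The Gaussian case

Suppose that the innovations are Gaussian and that A1 and A2 hold. By (1), $\mathrm E\{\eta_j(0)\eta_j(h)\}=\rho_j^{|h|}$. For a centred Gaussian vector, Isserlis' formula reads

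$$\operatorname{Cov}(Y_1Y_2,Y_3Y_4)=\mathrm E\{Y_1Y_3\}\,\mathrm E\{Y_2Y_4\}+\mathrm E\{Y_1Y_4\}\,\mathrm E\{Y_2Y_3\}.$$

The sequences $\eta_j(i)^2$ and $\eta_j(i)\eta_j(i+1)$ thus have lag-$h$ covariances $2\rho_j^{2|h|}$ and $\rho_j^{2|h|}+\rho_j^{|h+1|+|h-1|}$. Both lie in $[0,2\rho_j^{2|h|}]$. Summing over $h\in\mathbb Z$ gives

$$\operatorname{Var}\{c_{n,j}\}\le\frac{V_j}n,\qquad\operatorname{Var}\{d_{n,j}\}\le\frac{V_j}{n-1},\qquad V_j=2\,\frac{1+\rho_j^2}{1-\rho_j^2}.$$

So A4 holds with $n_0=2$ and $S=3\sup_jV_j$, which is finite because $\|\rho\|_{\mathcal L(H)}<1$.

The constant must depend on $\rho$, since $n\operatorname{Var}\{c_{n,j}\}\to V_j$. The universal bound $S\le10$ in Section 4 of ABR comes from using a tridiagonal covariance matrix in place of $(\rho_j^{|i-l|})_{i,l}$.

**Example.** Let $C_j=j^{-2}$, $\rho_j=1/(2j)$ and $k_n=\lceil\ln n\rceil$. Take Gaussian innovations with covariance operator $\sum_jC_j(1-\rho_j^2)\,\phi_j\otimes\phi_j$. Then A1–A4 hold. Keeping only the coordinate $k_n+1$,

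$$b_n\ge\frac1{4(k_n+1)^2},\qquad t_n\ge\rho_{k_n+1}\,\mathrm E|X_{0,k_n+1}|=\frac1{\sqrt{2\pi}\,(k_n+1)^2}.$$

By (3) and (5), both errors are at least a constant multiple of $(\ln n)^{-2}$. The printed rates would be $(\ln n)^4/n$ and $(\ln n)^2/\sqrt n$, so both fail.

## 5. Final comments

Section 3 recovers the convergence statements and explicit bounds of Proposition 1, Corollary 1 and Proposition 2 of ABR. The only assertions of those results not recovered unconditionally are the two rates refuted in Section 4.

The original argument is also elementary, and the simplification consists in removing its central chain of estimates. That chain divides the errors of the empirical moments by $C_j$, replaces $C_j^{-2}$ by $C_{k_n}^{-2}$, extracts a factor $C_j^2$ again from each variance, and sums the resulting series. The slope of a line does not depend on scale, so none of these steps occurs here.

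This is also why A3 can be weakened. For $C_j=e^{-j}$, Assumption A3 allows only $k_n=\mathcal O(\ln n)$, whereas Proposition 1 allows any $k_n=o(n)$. If $\sum_{j>k}\rho_j^2=\mathcal O(k^{-2s})$ for some $s>0$, the choice $k_n\asymp n^{1/(2s+1)}$ gives mean-square error $\mathcal O(n^{-2s/(2s+1)})$, however fast the $C_j$ decay.

## 6. Supplementary Material: beyond Assumption A4

This section is not needed for Section 3. It shows that a bound on the lower tail of the denominator is enough. Separating a martingale numerator from such a lower tail is a standard device in system identification; see Simchowitz et al. [2018].

**Assumption A4′.** There are $\delta\in(0,1]$ and $B<\infty$ such that $\mathcal P(c_{n,j}<\delta)\le B/n$ for all $j\ge1$ and $n\ge2$.

**Proposition 3.** *Propositions 1 and 2 and Corollary 1 remain valid with A4′ in place of A4, with $n_0=2$ and $v_n=(4/\delta+2\sqrt B)^2\,k_n/n$.*

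**Proof.** Only (4) has to be replaced. Fix $j$, and put $Q=nc_{n,j}$ and $r=\widehat\rho_{n,j}/a_n$. Then $|r|\le1$ and $|\widehat\rho_{n,j}-r|\le1/(n-1)$. By (1),

$$Q\,(r-\rho_j)=M-\rho_j\,\eta_j(n-1)^2,\qquad M=\sum_{i=0}^{n-2}\eta_j(i)\,e_j(i+1).$$

The terms of $M$ are martingale differences of variance $1-\rho_j^2$, so $\mathrm EM^2\le n$. Moreover, $\eta_j(n-1)^2\le|\eta_j(n-1)|\sqrt Q$. Dividing by $Q$ when $Q\ge\delta n$, and using $|r-\rho_j|\le2$ otherwise, we obtain

$$|\widehat\rho_{n,j}-\rho_j|\le\frac1{n-1}+\frac{|M|}{\delta n}+\frac{|\eta_j(n-1)|}{\sqrt{\delta n}}+2\cdot\mathbf 1_{\{c_{n,j}<\delta\}}.$$

By Minkowski's inequality, the $L^2$ norm of the right-hand side is at most

$$\frac{2+\delta^{-1}+\delta^{-1/2}+2\sqrt B}{\sqrt n}\le\frac{4/\delta+2\sqrt B}{\sqrt n}.\qquad∎$$

*Remark 4 (thresholds depending on $j$).* Suppose only that, for each $j$, $\operatorname{Var}\{c_{n,j}\}\le S/n$ for all $n\ge n_j$. Then $\mathrm E\{\eta_j(0)^4\}<\infty$, because $\eta_j(0)^2\le nc_{n,j}$. For $h\ge0$, the variable $\eta_j(h)-\rho_j^h\eta_j(0)$ is centred and independent of $\eta_j(0)$, so

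$$\operatorname{Cov}\big(\eta_j(0)^2,\eta_j(h)^2\big)=\rho_j^{2h}\operatorname{Var}\{\eta_j(0)^2\}\ge0.$$

Given $n$, choose $m$ with $mn\ge n_j$, and cut a sample of size $mn$ into $m$ blocks of size $n$. The covariances between blocks are nonnegative, so

$$m\operatorname{Var}\{nc_{n,j}\}\le\operatorname{Var}\{mn\,c_{mn,j}\}\le Smn.$$

Thus $\operatorname{Var}\{c_{n,j}\}\le S/n$ for every $n$. Chebyshev's inequality gives A4′ with $\delta=1/2$ and $B=4S$. No hypothesis on $d_{n,j}$ is used.

*Remark 5 (no fourth moments).* Suppose that $\mathcal P(e_j(0)^2\ge\theta)\ge p$ for all $j$, for some $\theta,p\in(0,1]$. Let $N$ count the indices $1\le i\le n-1$ with $e_j(i)^2\ge\theta$. By (1),

$$\theta N\le\sum_{i=1}^{n-1}e_j(i)^2\le4n\,c_{n,j}.$$

The variable $N$ is binomial with mean $\mu\ge np/2$ and variance at most $\mu$. Hence

$$\mathcal P\left(c_{n,j}<\frac{\theta p}{16}\right)\le\mathcal P\left(N<\frac\mu2\right)\le\frac4\mu\le\frac8{pn},$$

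and A4′ holds. In particular, this covers standardized innovations $e_j(0)/\sqrt{1-\rho_j^2}$ that share a common law, even one with infinite fourth moment.
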